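\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Meeting Throughput Time Constraints in a Multiclass Queueing Network: An Asymptotically Optimal Policy and the Exact Order of the Cost of Reliability}
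\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pricing, outsourcing and scheduling in the make-to-order network of Ata and Li (2026), subject to a bound $\varepsilon$ on the discounted fraction of orders delivered late. The network has any number of heavily loaded servers, arbitrary deterministic routes, Poisson demand and first-in-first-out buffers. Processing times are random with exponential moments, the profit function is smooth and concave, and the initial state is interior. We prove that, as the demand volume $n$ grows, the optimal cost converges to the value of the Brownian workload problem if and only if $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\sqrt n)$. When $\varepsilon$ is in this range and below a sufficiently high power of $1/n$, the optimal cost exceeds the Brownian value by an amount of exact order $n^{-1/4}\sqrt{\log(1/\varepsilon)}$. A stationary policy of maximum pressure type attains this order, using only a uniform approximation of the gradient of the Brownian value function. The analysis rests on showing that this gradient is a homeomorphism between two explicit polytopes.
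\end{abstract}

\section{Introduction}

This paper concerns a manufacturer who promises each customer a maximum throughput time. She keeps her promises by adjusting prices, outsourcing orders and sequencing work in a network of servers. Ata and Li (2026) approach her problem in three steps. They replace the throughput time bounds by queue length bounds, pass formally to a Brownian control problem on a polytope, and convert a numerical solution of that problem into a policy. The policy does well in simulations. It is not known, however, whether the Brownian value is the limit of the best achievable cost, or whether any policy built from the Brownian solution achieves it. Plambeck, Kumar and Harrison (2001) answered the corresponding questions for a single server without pricing.

We answer them for networks, under the assumptions of Section~\ref{sec:model}. We work with the actual throughput times, and we compare against all nonanticipating policies that respect the order of arrival within each buffer. Let $V^n(\varepsilon)$ be the least cost at which the discounted fraction of late orders can be held to $\varepsilon$ when demand is of order $n$. Let $V(w)$ be the Brownian value. Theorem~\ref{thm:value} shows that, for a constant $a$,
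\[
V^n(\varepsilon)-V(w)\ \asymp\
\begin{cases}
n^{-1/4}\sqrt{\log(1/\varepsilon)}, & e^{-\sqrt n/a}\le\varepsilon\le n^{-a},\\
-\varepsilon, & a\,n^{-1/4}\sqrt{\log n}\le\varepsilon\le1,
\end{cases}
\]
where $\asymp$ means that the ratio of the two sides lies between positive constants. For intermediate tolerances the difference is $O(n^{-1/4}\sqrt{\log n})$. This determines exactly the tolerances for which the Brownian model is correct. Theorem~\ref{thm:policy} provides a stationary policy that is asymptotically optimal for all of them.

There are three obstacles. First, the optimal Brownian control uses several pushing directions on one face of the polytope, and one needs to know that these suffice to push inward at every corner. Second, bounded queues do not imply bounded delays, since a burst of outsourcing makes room for old orders to linger. The policy must therefore control the workload while outsourcing only a vanishing fraction of the arrivals at each instant. Third, the lower bounds must cover policies under which queue lengths and delays are not proportional.

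The absence of holding costs is what resolves the first two. It makes postponing a push harmless. From this we deduce that the gradient of the value function maps the workload polytope homeomorphically onto the polytope of feasible shadow prices for the servers. The inward pushing property follows, and with it a drift estimate that holds at a small outsourcing rate. For the third obstacle we use a counting argument that charges the time spent outside the polytope to late or outsourced orders.

\section{Literature Review}

Three streams of work are relevant. The first treats throughput time constraints in heavy traffic. Plambeck et al.\ (2001) prove asymptotic optimality of an admission and sequencing rule for a multiclass single-server queue. Ata (2006) and Rubino and Ata (2009) study related formulations with one-dimensional workload. Atar and Shifrin (2014) add holding costs to the single-server model. They point out that the pathwise Little's law need not hold under arbitrary policies, and they leave the corresponding lower bound open in their setting. Maglaras and Van Mieghem (2005) treat lead time constraints through fluid models. Kruk et al.\ (2004) analyze earliest-deadline-first service in acyclic networks, and Kruk et al.\ (2006) study its second-order fluctuations at one station. Our model and workload problem are those of Ata and Li (2026). We know of no earlier asymptotic optimality theorem on the diffusion scale for throughput time constraints with multi-dimensional workload.

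The second stream follows Harrison (1988) and Harrison and Van Mieghem (1997) in deriving network policies from Brownian models. For holding costs, Budhiraja and Ghosh (2012) prove convergence of value functions, and Budhiraja et al.\ (2017) build an asymptotically optimal policy for the criss-cross network from a free boundary. Ata et al.\ (2026) stress that no general method is available for translating a workload solution into a policy. Our translation uses maximum pressure scheduling (Dai and Lin 2005), safety stocks (Harrison 1996, Maglaras 2000) and the cards of Spearman et al.\ (1990). Meyn (2009) combines value functions with max-weight rules. Combining pressures, safety stocks and a route congestion term is an idea of Ata and Li (2026), whose pricing rule we also adopt. Our cost estimates compare generators, in the spirit of Ata and Gurvich (2012).

The third stream concerns multi-dimensional singular control. Atar et al.\ (2007) give a viscosity characterization on compact state spaces. Soner and Shreve (1989), Dianetti and Ferrari (2023) and Chen and Qian (2026) study regularity or optimal reflection in problems with running costs and free boundaries. Dai and Williams (1996) construct reflected Brownian motion in polyhedra with one direction per face. We use the familiar fact that convexity and ellipticity together bound the Hessian, and a simple form of the constant rank argument of Caffarelli and Friedman (1985). Prescribing the image of the gradient is known in geometry as the second boundary condition; see Brendle and Warren (2010).

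\section{Model}\label{sec:model}

There are $K$ products and $p$ servers. An admitted order of type $k$ visits buffers $(k,1),\dots,(k,n_k)$ in turn. The nonempty sets $\cC_1,\dots,\cC_p$ partition the buffers among the servers, and a route may visit a server repeatedly. Each buffer is first-in-first-out. Service may be interrupted and resumed, and a server may divide its effort among its buffers.

In the $n$th system, the $a$th order processed at buffer $j$ needs $\xi_j(a)/\mu_j^n$ units of time. Through her prices, the system manager selects a demand rate vector
\[
\lambda^n(t)=n\lambda^*+\sqrt n\,\zeta(t)\in n\mathcal L .
\]
Cumulative demand for product $k$ is $N_k(\int_0^t\lambda^n_k(u)\,du)$, where $N_k$ is a unit rate Poisson process. The profit rate at demand $n\lambda$ is $n\Pi(\lambda)$. An arriving type $k$ order can be outsourced at an extra cost of $\alpha_k/\sqrt n$, where $\alpha_k>0$, and $O_k(t)$ counts such orders.

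\begin{assumption}\label{as:1}
The set $\mathcal L\subset\R^K_+$ is bounded and convex. The function $\Pi$ is concave and is maximized at an interior point $\lambda^*$, near which it is $C^3$. The matrix $H=-\frac12\nabla^2\Pi(\lambda^*)$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:2}
For each $j$, the variables $\xi_j(1),\xi_j(2),\dots$ are positive and i.i.d., with mean one, variance $v_j^2>0$ and a finite moment generating function near zero. These sequences and the processes $N_k$ are mutually independent.
\end{assumption}

\begin{assumption}[Heavy traffic]\label{as:3}
We have $\mu^n_j=n\mu_j+\sqrt n\,\eta_j$ with $\mu_j>0$. With $m_j=1/\mu_j$ and $x^*_{k,l}=\lambda_k^*m_{k,l}$, we have $\sum_{j\in\cC_i}x^*_j=1$ for every server $i$.
\end{assumption}

The third derivative of $\Pi$, the exponential moments and the positive variances go beyond what Ata and Li (2026) assume.

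A \emph{policy} chooses demand rates, outsourcing decisions and effort allocations as measurable functions of the observed history of arrivals and service completions, possibly with independent randomization. Processing times are not seen in advance.

The throughput time bound for type $k$ is $d_k=\ell_k/\sqrt n$, where $\ell_k>0$. An admitted order is \emph{late} if it stays in the system longer than its bound. Put $\beta_k=\lambda_k^*\ell_k$, $q_k=\sqrt n\beta_k$ and
\[
\cZ=\Big\{z\ge0:\ \sum_{l=1}^{n_k}z_{k,l}\le\beta_k,\ k=1,\dots,K\Big\}.
\]
Let $Q(t)$ be the vector of queue lengths and $Z=Q/\sqrt n$. Policies are not required to keep $Z$ in $\cZ$. We fix $z\in\inte\cZ$ and take $Q(0)=\lfloor\sqrt n z\rfloor$. The initial orders count as having arrived at time zero.

Given an interest rate $r>0$, the cost of a policy and its discounted fraction of late orders are
\begin{align*}
J^n&=\E\int_0^\infty e^{-rt}\Big(\Phi^n(\zeta(t))\,dt+\frac{\alpha\cdot dO(t)}{\sqrt n}\Big),\qquad
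\Phi^n(\zeta)=n\big(\Pi(\lambda^*)-\Pi(\lambda^*+\zeta/\sqrt n)\big),\\
P^n&=\frac{r}{n\sum_k\lambda_k^*}\ \E\sum_{\text{late orders}}e^{-r\,(\text{arrival time})}.
\end{align*}
The manager's problem with tolerance $\varepsilon$ has value
\[
V^n(\varepsilon)=\inf\{J^n:\ P^n\le\varepsilon\}.
\]

\section{Workload Problem}\label{sec:workload}

Define the workload matrix $M$ by
\[
(Mz)_i=\sum_{(k,l)\in\cC_i}m_{k,l}\sum_{l'=1}^{l}z_{k,l'} .
\]
Let $\tM$ be the $p\times K$ matrix whose $k$th column $\tM_k$ is column $(k,1)$ of $M$. A service completion at $j\in\cC_i$ changes $MQ$ by $-m_je_i$, so $M$ has rank $p$. Hence $\cW=M\cZ$ is a polytope with $\inte\cW=M(\inte\cZ)$. We set $w=Mz$ and
\[
\gamma_i=-\sum_{j\in\cC_i}m_j\eta_jx_j^*,\qquad
\Gamma=\sum_k\lambda_k^*\tM_k\tM_k'+\operatorname{diag}\Big(\sum_{j\in\cC_i}x_j^*m_jv_j^2\Big)_{i\le p}.
\]
The matrix $\Gamma$ is positive definite. Let $B$ be a driftless Brownian motion with covariance $\Gamma$. Put $G=(I_p,\,-\tM)$, with columns $g_1,\dots,g_{p+K}$, and $\ta=(0_p,\alpha)$. Control $i\le p$ idles server $i$, and control $p+k$ outsources product $k$.

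Starting from $x\in\cW$, one chooses processes $\zeta$ and $\cU$ adapted to $B$. The process $\cU$ is nondecreasing and right-continuous with $\cU(0-)=0$, and one requires
\begin{equation}\label{eq:state}
W(t)=x+\gamma t+B(t)+\int_0^t\tM\zeta(u)\,du+G\,\cU(t)\in\cW,\qquad t\ge0 .
\end{equation}
The discounted cost up to time $t$ is $\mathcal K(t)=\int_{[0,t]}e^{-ru}(\zeta'H\zeta\,du+\ta\cdot d\cU)$, and $V(x)=\inf\E\,\mathcal K(\infty)$. We allow $\cU$ to jump, but optimal controls turn out to be continuous. So $V$ is the value function of Ata and Li (2026).

Let $A=\tM H^{-1}\tM'$ and
\[
\cH f=\tfrac12\tr(\Gamma D^2f)+\gamma\cdot\nabla f-\tfrac14\nabla f'A\nabla f .
\]
The \emph{reduced cost} of control $i$ at shadow prices $y\in\R^p$ is $S_i(y)=\ta_i+g_i\cdot y$. The set
\[
\cY=\{y:S_i(y)\ge0\text{ for all }i\}=\{y\ge0:\ \tM'y\le\alpha\}
\]
is a compact polytope with nonempty interior. Appendix~\ref{app:workload} proves the following.

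\begin{proposition}\label{prop:workload}
The statements below hold for $\cW$, and also when $\cW$ is replaced by any compact convex polytope with nonempty interior.
\begin{itemize}
\item[i)] $V$ is strictly convex on $\cW$ and smooth in $\inte\cW$, where $\cH V=rV$ and $0<D^2V\le LI_p$. The constant $L$ depends on the polytope only through an upper bound on $\max V$.
\item[ii)] $\nabla V$ extends to a homeomorphism of $\cW$ onto $\cY$ that maps $\inte\cW$ onto $\inte\cY$.
\item[iii)] Let $\cI(x)=\{i:S_i(\nabla V(x))=0\}$. For each $x\in\cW$ there is $u\ge0$, supported on $\cI(x)$, with $x+Gu\in\inte\cW$. If $x$ is in the relative interior of a facet with inward normal $\sigma$, then $g_i\cdot\sigma>0$ for all $i\in\cI(x)$.
\item[iv)] For each initial state, the system formed by \eqref{eq:state} and
\begin{equation}\label{eq:feedback}
\zeta=-\tfrac12H^{-1}\tM'\nabla V(W),\qquad \int_0^\infty 1\{i\notin\cI(W(t))\}\,d\cU_i(t)=0\ \text{ for all } i
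\end{equation}
has a continuous solution adapted to $B$ with $\cU(0)=0$. Among such continuous solutions, on any filtration for which $B$ is a Brownian motion, $W$ is pathwise unique. These solutions are exactly the optimal controls.
\end{itemize}
\end{proposition}

\begin{remark}
By part ii), $\cI(x)$ is nonempty exactly when $x\in\partial\cW$, so there is no free boundary. In the relative interior of a facet, part iii) shows that $\cI(x)$ is the set of minimizers of $S_i(\nabla V(x))/(g_i\cdot\sigma)$ over $\{i:g_i\cdot\sigma>0\}$. This is the boundary rule of Ata and Li (2026), who leave open whether the resulting reflected process exists and is unique. Part iv) settles that question when the exact gradient is used and the directions $\cI(x)$ are also used where facets meet.
\end{remark}

\begin{remark}
In their Rybko--Stolyar example, $\tM_2\le2\tM_1$ and $\alpha_2>2\alpha_1$. Thus $\cY$ is a triangle on which $S_{p+2}>0$. It follows that product 2 is never outsourced and that $\partial\cW$ splits into exactly three arcs, as their computation suggests.
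\end{remark}

\section{Proposed Policy}\label{sec:policy}

The policy has one small parameter $\delta$. It also uses a constant $\kappa$, fixed in Lemma~\ref{lem:drift}, and any function $\hat y:\cW\to\R^p$ with
\[
\sup_{\cW}|\hat y-\nabla V|\le\delta .
\]
Let $y(t)$ be the value of $\hat y$ at the point of $\cW$ nearest to $MZ(t)$. We call control $i$ \emph{open} at time $t$ if $S_i(y(t))\le\kappa\delta$.

Add to route $k$ a fictitious buffer $(k,0)$ that holds its unused allowance, $Q_{k,0}=q_k-\sum_{l\ge1}Q_{k,l}$. Each route is now a cycle. We write $j^+$ for the successor of $j$, with $(k,n_k)^+=(k,0)$. An admission moves one unit from $(k,0)$ to $(k,1)$, and a service completion at $j$ moves one unit from $j$ to $j^+$. Every buffer, real or fictitious, has the safety stock $s=\delta\sqrt n$. Its \emph{shortfall} and \emph{pressure} are
\[
b_j=\max(s-Q_j,0),\qquad \pi_j=b_{j^+}-b_j .
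\]

\emph{Pricing.} Set prices so that $\zeta(t)=-\frac12H^{-1}\tM'y(t)$.

\emph{Outsourcing.} If control $p+k$ is open and $\pi_{k,0}<0$, outsource an arriving type $k$ order with probability $\delta/(8\beta_k)$. Otherwise admit it.

\emph{Scheduling and idling.} Server $i$ works on a nonempty buffer $j\in\cC_i$ with the largest index $\mu_j^n\pi_j$, with ties broken in a fixed order. It idles instead if control $i$ is open and that largest index is negative, or if all its buffers are empty.

Thus the workload solution determines which pushing controls may be used, and the pressures determine when they are used. The ages of the orders play no role.

\section{Main Results}

Let
\[
\delta_n=n^{-1/4}\sqrt{\log n}.
\]
All constants below depend only on the model primitives and on $z$.

\begin{theorem}\label{thm:value}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and $z\in\inte\cZ$. There are positive constants $a,c,C$ such that the following hold for all large $n$.
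\begin{itemize}
\item[i)] If $e^{-\sqrt n/a}\le\varepsilon\le n^{-a}$, then
\[
c\,n^{-1/4}\sqrt{\log(1/\varepsilon)}\ \le\ V^n(\varepsilon)-V(w)\ \le\ C\,n^{-1/4}\sqrt{\log(1/\varepsilon)} .
\]
\item[ii)] If $n^{-a}\le\varepsilon\le a\delta_n$, then $|V^n(\varepsilon)-V(w)|\le C\delta_n$.
\item[iii)] If $a\delta_n\le\varepsilon\le1$, then $c\,\varepsilon\le V(w)-V^n(\varepsilon)\le C\varepsilon$.
\end{itemize}
Consequently, for $\varepsilon_n\in(0,1]$, we have $V^n(\varepsilon_n)\to V(w)$ if and only if $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(\sqrt n)$.
\end{theorem}

Theorem~\ref{thm:value} is derived in Appendix~\ref{app:value} from three bounds on individual policies. These are proved in Appendices \ref{app:lower}, \ref{app:upper} and \ref{app:sharp}, respectively.

\begin{theorem}\label{thm:policy}
Under the same hypotheses, there are positive constants $c,C$ such that the following hold for all large $n$ and all $\delta\in[C\delta_n,c]$.
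\begin{itemize}
\item[i)] Every policy satisfies $J^n\ge V(w)-C(\delta_n+P^n)$.
\item[ii)] The policy of Section~\ref{sec:policy} satisfies $J^n\le V(w)+C\delta$ and $P^n\le\exp(-c\,\delta^2\sqrt n)$.
\item[iii)] Every policy with $P^n\le\exp(-C\delta^2\sqrt n)$ satisfies $J^n\ge V(w)+c\,\delta$.
\end{itemize}
\end{theorem}

In particular, let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(\sqrt n)$, and take $\delta$ to be a large constant times $n^{-1/4}\sqrt{\log(n/\varepsilon_n)}$. Then the proposed policy meets the tolerance for large $n$ and is asymptotically optimal.

\section{Concluding Remarks}

Under our assumptions, the workload problem of Ata and Li (2026) is the correct heavy traffic limit of the problem with actual throughput times, over a range of tolerances that we identify exactly. A tolerance that stays fixed as $n$ grows lies outside this range, although the resulting error is only proportional to the tolerance. Theorem~\ref{thm:policy} also shows what a computational method needs to deliver. A uniform error of size $\delta$ in the gradient adds only $O(\delta+\delta_n)$ to the cost.

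We have not analyzed the particular outsourcing and scheduling rules that Ata and Li simulate. Our constants are not explicit and may grow with the size of the network. Identifying the leading constant in Theorem~\ref{thm:value}(i) remains open.

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Ata B (2006) Dynamic control of a multiclass queue with thin arrival streams. \emph{Oper. Res.} 54.

Ata B, Guang J, Harrison JM, Si N (2026) Diffusion-based policies for dynamic control of stochastic processing networks. arXiv:2608.14289.

Ata B, Gurvich I (2012) On optimality gaps in the Halfin--Whitt regime. \emph{Ann. Appl. Probab.} 22.

Ata B, Li C (2026) Dynamic control of a make-to-order manufacturing system under throughput time constraints: An effective computational method in the high-dimensional case. arXiv:2610.24096.

Atar R, Budhiraja A, Williams RJ (2007) HJB equations for certain singularly controlled diffusions. \emph{Ann. Appl. Probab.} 17.

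Atar R, Shifrin M (2014) An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. \emph{Stoch. Syst.} 4.

Brendle S, Warren M (2010) A boundary value problem for minimal Lagrangian graphs. \emph{J. Differential Geom.} 84.

Budhiraja A, Ghosh AP (2012) Controlled stochastic networks in heavy traffic: Convergence of value functions. \emph{Ann. Appl. Probab.} 22.

Budhiraja A, Liu X, Saha S (2017) Construction of asymptotically optimal control for crisscross network from a free boundary problem. \emph{Stoch. Syst.} 6.

Caffarelli LA, Cabr\'e X (1995) \emph{Fully Nonlinear Elliptic Equations}. AMS.

Caffarelli LA, Friedman A (1985) Convexity of solutions of semilinear elliptic equations. \emph{Duke Math. J.} 52.

Chen X, Qian S (2026) Regularity of concave singular control value functions. arXiv:2609.23028.

Dai JG, Lin W (2005) Maximum pressure policies in stochastic processing networks. \emph{Oper. Res.} 53.

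Dai JG, Williams RJ (1996) Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons. \emph{Theory Probab. Appl.} 40.

Dianetti J, Ferrari G (2023) Multidimensional singular control and related Skorokhod problem: Sufficient conditions for the characterization of optimal controls. \emph{Stochastic Process. Appl.} 162.

Gilbarg D, Trudinger NS (2001) \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Harrison JM (1988) Brownian models of queueing networks with heterogeneous customer populations. In \emph{Stochastic Differential Systems, Stochastic Control Theory and Applications}. Springer.

Harrison JM (1996) The BIGSTEP approach to flow management in stochastic processing networks. In \emph{Stochastic Networks: Theory and Applications}. Oxford University Press.

Harrison JM, Van Mieghem JA (1997) Dynamic control of Brownian networks: State space collapse and equivalent workload formulations. \emph{Ann. Appl. Probab.} 7.

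Koml\'os J (1967) A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.} 18.

Kruk \L, Lehoczky J, Shreve S (2006) Accuracy of state space collapse for earliest-deadline-first queues. \emph{Ann. Appl. Probab.} 16.

Kruk \L, Lehoczky J, Shreve S, Yeung SN (2004) Earliest-deadline-first service in heavy-traffic acyclic networks. \emph{Ann. Appl. Probab.} 14.

Maglaras C (2000) Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. \emph{Ann. Appl. Probab.} 10.

Maglaras C, Van Mieghem JA (2005) Queueing systems with leadtime constraints: A fluid-model approach for admission and sequencing control. \emph{Eur. J. Oper. Res.} 167.

Meyn S (2009) Stability and asymptotic optimality of generalized MaxWeight policies. \emph{SIAM J. Control Optim.} 47.

Plambeck E, Kumar S, Harrison JM (2001) A multiclass queue in heavy traffic with throughput time constraints: Asymptotically optimal dynamic controls. \emph{Queueing Syst.} 39.

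Rubino M, Ata B (2009) Dynamic control of a make-to-order, parallel-server system with cancellations. \emph{Oper. Res.} 57.

Soner HM, Shreve SE (1989) Regularity of the value function for a two-dimensional singular stochastic control problem. \emph{SIAM J. Control Optim.} 27.

Spearman ML, Woodruff DL, Hopp WJ (1990) CONWIP: A pull alternative to kanban. \emph{Int. J. Prod. Res.} 28.

\endgroup

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:workload}}\label{app:workload}

In the appendices, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{The Value Function}

\paragraph{Step 1: Preliminaries.}
The matrix $\tM$ is nonnegative and has no zero row. So every $d\in\R^p$ equals $Gu$ for some $u\ge0$ with $|u|\le C|d|$. Jumping to the center of a ball in $\cW$ initially, and again whenever the state reaches its boundary, shows that $V$ is finite. The bound depends on $\cW$ only through its diameter and the radius of the ball. Averaging controls shows that $V$ is convex. An initial jump gives
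\begin{equation}\label{eq:jump}
V(x)\le V(x+Gu)+\ta\cdot u\qquad(u\ge0;\ x,\,x+Gu\in\cW).
\end{equation}
Hence $V$ is Lipschitz, and its gradient lies in $\cY$ at interior points of differentiability.

We use the dynamic programming principle
\begin{equation}\label{eq:dpp}
V(x)=\inf\E\big[\mathcal K(\tau)+e^{-r\tau}V(W(\tau))\big],
\end{equation}
where the stopping time $\tau$ may depend on the control. As usual, ``$\ge$'' follows by conditioning at $\tau$. For ``$\le$'', jump at time $\tau$ to the nearest point of a fine finite net and continue nearly optimally from there.

\paragraph{Step 2: The equation in the interior.}
Take an open ball that contains $x$ and has closure in $\inte\cW$. Given a control $(\zeta,\cU)$, let $W^\circ=W-G\cU$, and let $\tau$ be the exit time of $W^\circ$ from the ball. Replacing $\cU(t)$ by $\cU(t)1\{t\ge\tau\}$ preserves admissibility. It does not raise the cost, because $\ta\ge0$. Therefore \eqref{eq:jump} and \eqref{eq:dpp} give
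\[
V(x)=\inf_\zeta\E\Big[\int_0^\tau e^{-rt}\zeta'H\zeta\,dt+e^{-r\tau}V(W^\circ(\tau))\Big].
\]
This is the dynamic programming principle of a problem with drift control only. Since $\min_\zeta(\zeta'H\zeta+y\cdot\tM\zeta)=-\frac14y'Ay$, it implies that $V$ is a viscosity solution of $\cH V=rV$ in $\inte\cW$.

As $V$ is Lipschitz, $\tr(\Gamma D^2V)$ is bounded in the viscosity sense. Thus $\nabla V$ is locally H\"older continuous (Caffarelli and Cabr\'e 1995), and Schauder theory gives $V\in C^\infty(\inte\cW)$. Now $D^2V\ge0$ and $\tr(\Gamma D^2V)\le C(1+\max V)$ yield $D^2V\le LI_p$. So $\nabla V$ extends to an $L$-Lipschitz map from $\cW$ into $\cY$.

\paragraph{Step 3: A verification identity.}
Let $F\in C^1(\cW)\cap C^2(\inte\cW)$ have bounded Hessian. Let $\bar S_i(t)$ be the average of $S_i(\nabla F)$ over the segment $[W(t-),W(t)]$, where $W(0-)=x$. For a control of finite cost, on any filtration, and for $T\le\infty$,
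\begin{equation}\label{eq:ito}
\begin{aligned}
\E\big[\mathcal K(T)+e^{-rT}F(W(T))\big]=F(x)&+\E\int_0^Te^{-rt}\Big[(\cH F-rF)(W)+\big|\zeta+\tfrac12H^{-1}\tM'\nabla F(W)\big|_H^2\Big]dt\\
&+\sum_i\E\int_{[0,T]}e^{-rt}\bar S_i\,d\cU_i ,
\end{aligned}
\end{equation}
where $|\zeta|_H^2=\zeta'H\zeta$. For linear $F$ this is integration by parts. Taking $F(x)=y\cdot x$ with $y\in\inte\cY$, so that every $S_i(y)$ is positive, we obtain
\begin{equation}\label{eq:var}
\sum_i\E\int_{[0,\infty)}e^{-rt}d\cU_i\le C\big(1+\E\,\mathcal K(\infty)\big).
\end{equation}
For general $F$, apply It\^o's formula to $F(x_0+(1-\theta)(\,\cdot-x_0))$ with $x_0\in\inte\cW$, and let $\theta\downarrow0$. By the occupation time formula, $W$ spends zero time in any fixed hyperplane, and hence in $\partial\cW$. Dominated convergence then gives \eqref{eq:ito}.

\paragraph{Step 4: If $y\in\inte\cY$, then $V(x)-y\cdot x$ has no minimizer on $\partial\cW$.}
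Suppose $x_0\in\partial\cW$ is a minimizer. Then $F(x)=V(x_0)+y\cdot(x-x_0)\le V(x)$ on $\cW$. By \eqref{eq:ito}, every control of finite cost started at $x_0$ satisfies, for $T\le1$,
\[
\E\big[\mathcal K(T)+e^{-rT}V(W(T))\big]\ge V(x_0)-CT+c\,\E\Big[\int_0^T|\zeta|\,dt+|\cU(T)|\Big].
\]
Let $\sigma$ be an inward normal at $x_0$. Since $\sigma\cdot(W(T)-x_0)\ge0$, the last expectation is at least $c\,\E(\sigma\cdot B(T))^--CT\ge c\sqrt T-CT$. For small $T$ this contradicts \eqref{eq:dpp}.

It follows that $\inte\cY\subset\nabla V(\inte\cW)$. Every $x_0$ minimizes $V(x)-\nabla V(x_0)\cdot x$, so it also follows that $\nabla V(\partial\cW)\subset\partial\cY$.

\paragraph{Step 5: The Hessian is positive definite.}
Define the linearized operator
\[
\cA f=\tfrac12\tr(\Gamma D^2f)+\big(\gamma-\tfrac12A\nabla V\big)\cdot\nabla f .
\]
Fix a unit vector $e$ and let $v=e'D^2V\,e\ge0$. Differentiating $\cH V=rV$ twice in direction $e$ gives
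\[
\cA v-rv=\tfrac12(D^2V\,e)'A(D^2V\,e)\le Cv,
\]
because $|D^2V\,e|^2\le Lv$. By the strong maximum principle, either $v>0$ throughout $\inte\cW$ or $v\equiv0$. In the second case $D^2V\,e\equiv0$, so $e\cdot\nabla V$ is constant, contrary to Step 4. Thus $D^2V>0$. The map $\nabla V$ is therefore open on $\inte\cW$, and $\nabla V(\inte\cW)=\inte\cY$.

\subsection{The Optimal Control}

\paragraph{Step 6: Existence.}
By \eqref{eq:var}, a minimizing sequence $(\zeta^N,\cU^N)$ is bounded in $L^2\times L^1$ for the measure $e^{-rt}dt\otimes\PP$. Koml\'os's theorem states that an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere. These means are again admissible and minimizing, and their $\zeta$-components also converge in $L^1$. The limit of the $\cU$-components has an adapted, nondecreasing, right-continuous version. The limit satisfies \eqref{eq:state} for almost every $t$, and hence for all $t$ by right-continuity. Since $\mathcal K(\infty)=\int_0^\infty e^{-rt}(\zeta'H\zeta+r\,\ta\cdot\cU)\,dt$, Fatou's lemma shows that the limit is optimal. By \eqref{eq:ito} with $F=V$, enlarging the filtration does not lower the value.

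\paragraph{Step 7: Coalescence.}
Suppose $V$ is affine on a segment $[x^0,x^1]$, where possibly $x^0=x^1$. Let $W^0,W^1$ be optimal state processes from its endpoints, driven by the same $B$. We claim that $W^0(t)=W^1(t)$ for all $t\ge0$.

By \eqref{eq:ito}, $\E[\mathcal K(t)+e^{-rt}V(W(t))]$ is at least the value at the initial state, with equality for optimal controls. Apply this to the two controls and to their average. Convexity of the cost and of $V$ then forces
\[
V\big(\tfrac12W^0(t)+\tfrac12W^1(t)\big)=\tfrac12V(W^0(t))+\tfrac12V(W^1(t))\quad\text{a.s.}
\]
For almost every $t$ the point $W^0(t)$ is a.s.\ interior, so Step 5 gives $W^0(t)=W^1(t)$. Right-continuity proves the claim. In particular, the optimal state process is unique.

\paragraph{Step 8: Continuity.}
Suppose that an optimal $W$ jumps at a stopping time $\tau\ge0$ with positive probability. A polytope is locally a cone. So there is a radius $\varrho>0$, depending measurably on $W(\tau)$, such that $2x-W(\tau)\in\cW$ whenever $x\in\cW$ and $|x-W(\tau)|<\varrho$. Let $\tau'$ be the first time after $\tau$ at which $|W-W(\tau)|\ge\varrho$. Right-continuity gives $\tau'>\tau$.

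Postpone half of the jump by replacing $\cU$ with $\cU-\frac12\Delta\cU(\tau)1_{[\tau,\tau')}$. On $[\tau,\tau')$ the new state is
\[
W(t)-\tfrac12\Delta W(\tau)=\tfrac12W(\tau-)+\tfrac12\big(2W(t)-W(\tau)\big)\in\cW .
\]
The new control costs no more and has a different state process, contrary to Step 7. So $W$ is continuous and $W(0)=x$.

At a jump of an optimal $\cU$ we now have $G\Delta\cU=0$, and \eqref{eq:ito} gives $\ta\cdot\Delta\cU=0$. Then $\sum_iS_i(y)\Delta\cU_i=0$ for $y\in\inte\cY$, so $\Delta\cU=0$. By \eqref{eq:ito}, optimal controls satisfy \eqref{eq:feedback}. Conversely, take a continuous solution of \eqref{eq:state} and \eqref{eq:feedback}. The identity \eqref{eq:ito}, stopped when $t+|\cU(t)|$ reaches a level that tends to infinity, shows that its cost is $V(x)$. This proves part iv).

\paragraph{Step 9: Parts i)--iii).}
If $V$ is affine on $[x^0,x^1]$, then Steps 7 and 8 give $x^0=W^0(0)=W^1(0)=x^1$. So $V$ is strictly convex on the closed polytope, and $\nabla V$ is injective there. Its image is compact and contains $\inte\cY$. This completes parts i) and ii).

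Suppose the set $x+\operatorname{cone}\{g_i:i\in\cI(x)\}$ misses $\inte\cW$. Separation gives $\nu\ne0$ such that $x$ maximizes $\nu\cdot x'$ over $x'\in\cW$ and $\nu\cdot g_i\ge0$ for $i\in\cI(x)$. For small $t>0$, the point $y=\nabla V(x)+t\nu$ then lies in $\cY$, so $y=\nabla V(\bar x)$ for some $\bar x\in\cW$. Both $x$ and $\bar x$ minimize $V(x')-y\cdot x'$. Hence $x=\bar x$ and $\nu=0$, a contradiction.

Finally, let $x$ be in the relative interior of a facet, and suppose $i\in\cI(x)$ has $g_i\cdot\sigma\le0$. Then $x-tg_i\in\cW$ for small $t>0$. Strict convexity gives $S_i(\nabla V(x-tg_i))<0$, which is impossible. \qed

\section{Estimates That Hold under Every Policy}\label{app:lower}

From now on $n$ is large. For a set $E$ of pairs (sample point, time), write $\mm(E)=\E\int_0^\infty e^{-rt}1_E\,dt$. For $i\le p$, let $u_i(t)$ be $\sqrt n$ times the fraction of server $i$'s effort that is unused. Let $\sqrt n\,u_{p+k}(t)$ be the intensity of $O_k$, and write $u^O=(u_{p+k})_{k\le K}$. Then $0\le u_i\le C\sqrt n$ for all $i$. Assumption~\ref{as:1} gives $\Phi^n(\zeta)\ge c|\zeta|^2$ for feasible $\zeta$, so
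\begin{equation}\label{eq:energy}
\E\int_0^\infty e^{-rt}\big(|\zeta|+|u^O|\big)dt\le C(1+J^n).
\end{equation}
On bounded sets, $\Phi^n(\zeta)=\zeta'H\zeta+O(n^{-1/2})$. These two properties of $\Phi^n$ imply that, for bounded $y$ and all feasible $\zeta$,
\begin{equation}\label{eq:Delta}
\Delta^n(\zeta,y):=\Phi^n(\zeta)+y\cdot\tM\zeta+\tfrac14y'Ay\ \ge\ -Cn^{-1/2}.
\end{equation}

\subsection{A Cost Identity}

Let $X_i(t)$ be $\sqrt n$ times the total processing time that server $i$ still owes to the orders in the system. The manager does not observe $X$. We use it because, unlike $MZ$, it evolves in a way that does not depend on which buffers are served.

\begin{lemma}\label{lem:identity}
Let $f\in C^3(\R^p)$ satisfy $|f|+|\nabla f|+|D^2f|+\delta_n|D^3f|\le C$. Every policy with $J^n<\infty$ satisfies
\[
J^n=f(w)+\E\int_0^\infty e^{-rt}\Big[(\cH f-rf)(X)+\Delta^n(\zeta,\nabla f(X))+\sum_iS_i(\nabla f(X))u_i\Big]dt+O\big(\delta_n(1+J^n)\big).
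\]
\end{lemma}

\begin{proof}
Enlarge the manager's history by revealing all processing times of an order just after it is admitted. Type $k$ admissions have intensity $\rho_k=n\lambda_k^*+\sqrt n(\zeta_k-u_{p+k})\le Cn$. At such an admission, $X$ jumps by $n^{-1/2}$ times an independent copy of a vector $Y_k$. Its $i$th entry is the sum of $(n/\mu^n_{k,l})\xi_{k,l}$ over the $l$ with $(k,l)\in\cC_i$. Between admissions, $\dot X_i=-\sqrt n+u_i$. Assumption~\ref{as:3} gives, up to errors $O(n^{-1/2})$,
\[
\E Y_k=\tM_k,\qquad \sqrt n\Big(\sum_k\lambda_k^*\E Y_k-\mathbf 1\Big)=\gamma,\qquad \sum_k\lambda_k^*\E Y_kY_k'=\Gamma .
\]
The drift of $f(X)$ is
\[
\sum_k\rho_k\,\E\big[f(x+Y_k/\sqrt n)-f(x)\big]_{x=X}+\sum_{i\le p}(u_i-\sqrt n)\,\partial_if(X).
\]
By Taylor's formula, it equals
\[
\tfrac12\tr(\Gamma D^2f)+\nabla f\cdot(\gamma+\tM\zeta+Gu)+O\big(n^{-1/2}(\delta_n^{-1}+|\zeta|+|u^O|)\big).
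\]
Apply Dynkin's formula to $e^{-rt}f(X(t))$ on $[0,\infty)$ and add $J^n=\E\int_0^\infty e^{-rt}(\Phi^n(\zeta)+\ta\cdot u)dt$. The result follows from \eqref{eq:energy}, the inequality $n^{-1/2}\le\delta_n^2$, and $\E|X(0)-w|\le Cn^{-1/4}$.
\end{proof}

\subsection{Test Functions}

Fix a closed ball $\mathcal B\subset\inte\cW$ centered at $w$.

\begin{lemma}\label{lem:test}
Fix $C'>0$. Let $\cW'$ be a convex polytope with $\mathcal B\subset\cW'\subset\cW$, and let $V'$ be its value function. There is an $f$ as in Lemma~\ref{lem:identity} such that:
\begin{itemize}
\item[a)] $\nabla f\in\cY$ on $\R^p$;
\item[b)] $|f-V'|+|\nabla f-\nabla V'|\le C\delta_n$ on $\cW'$;
\item[c)] $|\cH f-rf|\le C\delta_n$ within distance $C'\delta_n$ of $\cW'$.
\end{itemize}
The constants do not depend on $\cW'$.
\end{lemma}

\begin{proof}
By Step 1 of Appendix~\ref{app:workload}, $\max V'$ and $L$ are bounded uniformly in $\cW'$. Define
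\[
V^*(y)=\max_{x\in\cW'}\big(y\cdot x-V'(x)\big),\qquad \bar V(x)=\max_{y\in\cY}\big(y\cdot x-V^*(y)\big),\quad x\in\R^p.
\]
By Proposition~\ref{prop:workload}, $D^2V^*\ge I_p/L$ on $\inte\cY$, so $V^*$ is strongly convex on $\cY$. Hence $\nabla\bar V$ is $L$-Lipschitz on $\R^p$ and takes values in $\cY$. Also $\bar V=V'$ on $\cW'$, and $\bar V\ge-V^*(0)\ge0$.

Let $\chi$ be smooth, with $0\le\chi'\le1$, equal to the identity on the range of every $V'$, and eventually constant. Then $\hat V=\chi\circ\bar V$ is bounded and has a Lipschitz gradient. That gradient lies in $\cY$ because $0\in\cY$. Put
\[
\hat V_\theta(x)=(1+\theta)\,\hat V\Big(w+\frac{x-w}{1+\theta}\Big).
\]
Then $|\cH\hat V_\theta-r\hat V_\theta|\le C\theta$ in the interior of $\cW'+\theta(\cW'-w)$. If $\theta$ is a large constant multiple of $\delta_n$, that interior contains all points within $(C'+1)\delta_n$ of $\cW'$. Let $f$ be the convolution of $\hat V_\theta$ with a standard mollifier of radius $\delta_n$. Convolution commutes with the linear terms of $\cH-r$. In the quadratic term it creates an error $O(\delta_n)$, since the gradient is Lipschitz. The Lipschitz gradient also gives $|D^3f|\le C/\delta_n$ and b). Property a) holds because $\cY$ is convex.
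\end{proof}

\subsection{Late Orders and the Workload Polytope}

Let $\bar d=\max_kd_k$.

\begin{lemma}\label{lem:snapshot}
There are constants $C_1\le C_3$ and $C_2$, and an event $\Omega_n$ with $\PP(\Omega_n^c)\le1/n$, such that the following hold under every policy.
\begin{itemize}
\item[a)] On $\Omega_n$, we have $|X(t)-MZ(t)|\le C_1\delta_n$ whenever $t\le n$ and $Z(t)\in2\cZ$.
\item[b)] Outside a set of $\mm$-measure at most $C(\delta_n(1+J^n)+P^n)$, the event $\Omega_n$ holds, $2\bar d<t\le n$, $\dist(X(t),\cW)\le C_3\delta_n$, and for every $k$,
\begin{gather}
\text{each interval $I\subset[t-2\bar d,t]$ contains $n\lambda_k^*|I|\pm C_2\delta_n\sqrt n$ type $k$ arrivals,}\label{eq:arr}\\
\textstyle\sum_{l\ge1}Z_{k,l}(t)\le\beta_k+3C_2\delta_n .\label{eq:cap}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\delta_n\sqrt n=(\sqrt n\log n)^{1/2}$. Consider all blocks of at most $C\sqrt n$ consecutive terms among the first $Cn^2$ terms of each sequence $\xi_j$. Consider also all increments of each $N_k$ over subintervals of $[0,Cn^2]$ of length at most $C\sqrt n$. Let $\Omega_n$ be the event that each block sum and each increment is within $C''\delta_n\sqrt n$ of its mean. For large $C''$, Bernstein's inequality and a union bound give $\PP(\Omega_n^c)\le1/n$.

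The orders in the system that have yet to complete buffer $j$ form one such block, and only the first of them can be partly served there. This proves a).

Call $t$ \emph{regular} if $\Omega_n$ holds, $2\bar d<t\le n$, and $\int_{t-2\bar d}^t|\zeta|\le\delta_n$. By Markov's inequality and \eqref{eq:energy}, the irregular set has $\mm$-measure at most
\[
Cn^{-1/2}+C(\bar d/\delta_n)(1+J^n)\le C\delta_n(1+J^n).
\]
At regular times, \eqref{eq:arr} holds for a suitable $C_2$.

Suppose that $t$ is regular and \eqref{eq:cap} fails for type $k$. Define $h$ by $n\lambda_k^*h=2C_2\delta_n\sqrt n$. By \eqref{eq:arr}, there are more type $k$ orders in the system than arrived during $[t-d_k-h,t]$. Orders of one type do not overtake each other, so every order admitted in that interval is still present. Thus every arrival in $[t-d_k-h,t-d_k]$ is late or outsourced, and by \eqref{eq:arr} there are at least $n\lambda_k^*h/2$ of them. A given arrival is counted in this way for a set of later times $t$ of length at most $h$. So the $\mm$-measure of such $t$ is at most
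\[
\frac{2}{n\lambda_k^*}\ \E\sum_{\text{late or outsourced orders}}e^{-r\,(\text{arrival time})}\le C\big(P^n+J^n/\sqrt n\big).
\]
At the remaining regular times, \eqref{eq:cap} and a) give $\dist(X(t),\cW)\le C_3\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}(i)]
We may assume $J^n\le V(w)$. Take $f$ from Lemma~\ref{lem:test} with $\cW'=\cW$ and $C'=C_3$, and apply Lemma~\ref{lem:identity}. The terms $S_iu_i$ are nonnegative, and $\Delta^n$ is bounded below by \eqref{eq:Delta}. The term $(\cH f-rf)(X)$ is bounded. By Lemma~\ref{lem:snapshot}, it is $O(\delta_n)$ outside a set of $\mm$-measure $C(\delta_n+P^n)$. The bound follows.
\end{proof}

\section{Analysis of the Proposed Policy}\label{app:upper}

Here $C_0\delta_n\le\delta\le c_0$, where $c_0$ is small and $C_0$ is a large constant chosen last. Vectors indexed by buffers include the fictitious buffers, which $M$ ignores. Let $\rho_j(t)$ be the flow rate out of buffer $j$. For a real buffer this is $\mu_j^n$ times the effort it receives, and for $(k,0)$ it is the admission intensity. As $z$ is interior and $c_0$ is small, all shortfalls vanish at time zero.

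\subsection{Drift of the Shortfalls}

\begin{lemma}\label{lem:drift}
There are constants $\kappa$ and $c_1>0$ such that, under the proposed policy, $\sum_j\rho_j\pi_j\ge c_1\delta n|b|$ whenever $\max_jb_j\le s/2$.
\end{lemma}

\begin{proof}
All buffers are nonempty and $Z\in\cZ$. Let $\mathcal S=\{j:b_j>0\}$, so that $Z_j<\delta$ on $\mathcal S$. Since $\delta$ is small, each cycle has a buffer outside $\mathcal S$. Moving the contents of the buffers in $\mathcal S$ there gives $\bar z\in\cZ$ with $\bar z_j=0$ on $\mathcal S$ and $|\bar z-Z|\le C\delta$. Let $x=M\bar z$. For $i\in\cI(x)$,
\[
S_i(y(t))\le|g_i|\big(\delta+L|x-MZ|\big)\le\kappa\delta
\]
for a constant $\kappa$, which we now fix. Thus every control in $\cI(x)$ is open.

By Proposition~\ref{prop:workload}(iii), there are $z'\in\inte\cZ$ and $\bar u\ge0$ supported on $\cI(x)$ with $M(z'-\bar z)=G\bar u$. The vector $z'-\bar z$ is positive on $\mathcal S$. After rescaling, we obtain a vector $h$ that sums to zero on each cycle and a vector $\bar u\ge0$ supported on $\cI(x)$ such that
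\[
Mh=G\bar u,\qquad h_j\ge1\ \text{ for }j\in\mathcal S .
\]
These requirements depend only on the pair $(\mathcal S,\cI(x))$, which takes finitely many values. So we can choose a solution with $|h|+|\bar u|\le C$.

Define $\phi_{k,0}=-\bar u_{p+k}$ and $\phi_{k,l}=\phi_{k,0}-\sum_{l'=1}^lh_{k,l'}$. Then $\sum_j\phi_j(e_{j^+}-e_j)=h$. Consequently,
\[
\sum_j\phi_j\pi_j=b\cdot h\ge|b|,\qquad \sum_{j\in\cC_i}m_j\phi_j=-(\tM\bar u^O)_i-(Mh)_i=-\bar u_i .
\]
Let $\vartheta$ be a small constant multiple of $\delta$. Consider the action that gives effort $x_j^*+\vartheta m_j\phi_j>0$ to each real buffer $j$ and outsources type $k$ with probability $\vartheta\bar u_{p+k}/\lambda_k^*\le\delta/(8\beta_k)$. Server $i$ uses total effort $1-\vartheta\bar u_i$. So this action idles and outsources only through open controls. Its flow rates are $n(\lambda_k^*+\vartheta\phi_{k,l})+O(\sqrt n)$.

The proposed policy maximizes $\sum_j\rho_j\pi_j$ over all actions that use only open controls and respect the cap on outsourcing probabilities. Pressures sum to zero on each cycle, so $\sum_j\rho_j\pi_j\ge(\vartheta n-C\sqrt n)|b|$. This is at least $c_1\delta n|b|$ because $\delta\sqrt n\to\infty$.
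\end{proof}

\subsection{Queue Lengths and Throughput Times}

Let $\Theta=\delta^2\sqrt n=\delta s=s^2/\sqrt n$. Call an event \emph{rare} if its probability is at most $n^Ce^{-c\Theta}$, with $c$ and $C$ independent of $C_0$. Since $\Theta\ge C_0^2\log n$, this bound is at most $e^{-c\Theta/2}\le1/n$ once $C_0$ is large. Let
\[
\tau=\inf\{t:\ \max_jb_j(t)>s/2\}.
\]

\begin{lemma}\label{lem:confine}
The event $\{\tau\le n\}$ is rare.
\end{lemma}

\begin{proof}
\emph{Decomposition.} Let $D_j(t)$ count the units that have left buffer $j$. For a real buffer, put
\[
R_j(t)=\sum_{a=1}^{D_j(t)+1}\xi_j(a)-\int_0^t\rho_j\,du,\qquad \mathcal M_j(t)=\sum_{a=1}^{D_j(t)}\big(1-\xi_j(a+1)\big).
\]
Then $0<R_j\le\xi_j(D_j+1)$. For a fictitious buffer, put $R_j=0$ and $\mathcal M_j=D_j-\int_0^\cdot\rho_j\,du$. With $\mathbf a_j=e_{j^+}-e_j$, the process $\tilde Q=Q-\sum_j\mathbf a_j(R_j-R_j(0))$ satisfies
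\[
d\tilde Q=\sum_j\mathbf a_j(\rho_j\,dt+d\mathcal M_j).
\]
Let $\varphi(x)=|(s\mathbf 1-x)^+|$, so that $\varphi(Q)=|b|$. Set $\nabla\varphi=0$ where $\varphi=0$. The gradient of $\varphi^2$ is $2$-Lipschitz, so when $\varphi(x)>0$,
\begin{equation}\label{eq:phi}
\varphi(x+h)\le\varphi(x)+\nabla\varphi(x)\cdot h+\frac{|h|^2}{2\varphi(x)} .
\end{equation}
Define $\Xi(t)=\sum_j\int_0^t\nabla\varphi(\tilde Q(u-))\cdot\mathbf a_j\,d\mathcal M_j(u)$.

\emph{A good event.} A \emph{window} is a subinterval of $[0,n]$ of length at most $n^{-1/2}$. Fix a small constant $\theta>0$. Outside a rare event, the following hold.
\begin{itemize}
\item[1)] Each window contains at most $C\sqrt n$ arrivals and completions. Indeed, arrival intensities are at most $Cn$, and a block of $C\sqrt n$ terms of $\xi_j$ has sum above $\mu_j^n/\sqrt n$ except with probability $e^{-c\sqrt n}$. In particular, only indices $a\le Cn^2$ are used.
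\item[2)] We have $\xi_j(a)\le\theta\Theta$ for all these indices. This follows from the exponential moments.
\item[3)] The increment of $\Xi$ over each window is at most $\theta s$.
\end{itemize}
To verify 3), consider first a real buffer $j$. The coefficient of $1-\xi_j(a+1)$ in $\Xi$, taken as zero if the $a$th completion never occurs, is bounded. It is determined by the primitives other than $\xi_j(a+1),\xi_j(a+2),\dots$. These terms are therefore martingale differences in $a$ with uniform exponential moments. By Bernstein's inequality, a block of at most $C\sqrt n$ of them has sum exceeding $c\theta s$ in absolute value with probability at most $2e^{-c\theta^2\Theta}$. For a fictitious buffer, the maximal form of the same inequality applies to bounded predictable integrals against a compensated point process of intensity at most $Cn$. A union bound over blocks and over a grid of windows gives 3).

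On the good event, $|\tilde Q-Q|$ and all jumps of $\tilde Q$ are at most $C\theta\Theta\le C\theta s$ on $[0,n]$. Here and below, $C$ does not depend on $\theta$. Of the variables $\xi_j(a+1)$ that enter $\mathcal M_j$ during a window, all but the last are fully processed in that window. Their sum is thus at most $C\sqrt n$. Hence, over any window,
\begin{equation}\label{eq:squares}
\sum|\Delta\tilde Q|^2\le C\theta\Theta\sqrt n=C\theta s^2 .
\end{equation}

\emph{Confinement.} Suppose $\tau\le n$ on the good event. Then $\varphi(\tilde Q(\tau))\ge3s/8$, while $\varphi(\tilde Q(0))=0$. Let $t_0=\sup\{t<\tau:\varphi(\tilde Q(t))\le s/8\}$. We have $\varphi(\tilde Q(t_0))\le s/8+C\theta s$, and $\varphi(\tilde Q)$ and its left limits are at least $s/8$ on $(t_0,\tau]$. On $(t_0,\tau)$, therefore, $b\ne0$ and
\[
\big|\nabla\varphi(\tilde Q)+b/|b|\big|\le C\theta\Theta/s=C\theta\delta .
\]
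Since $\rho_j\le Cn$, Lemma~\ref{lem:drift} gives $\nabla\varphi(\tilde Q)\cdot\sum_j\mathbf a_j\rho_j\le-c_1\delta n/2$ for small $\theta$. By \eqref{eq:phi}, \eqref{eq:squares} and 3), the increment of $\varphi(\tilde Q)$ over a window $I\subset(t_0,\tau]$ is at most
\[
-\tfrac12c_1\delta n|I|+C\theta s .
\]
When $|I|=n^{-1/2}$, the first term equals $-c_1s/2$, so the increment is negative for small $\theta$. Split $(t_0,\tau]$ into such windows and one shorter window. This gives $\varphi(\tilde Q(\tau))\le s/8+C\theta s<3s/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}(ii)]
\emph{Late orders.} At all times, the type $k$ admission intensity is at least $(n\lambda_k^*-C\sqrt n)(1-\delta/(8\beta_k))$. Its integral over an interval of length $d_k$ is at least $q_k-s/8-C$. By Bernstein's inequality, outside a rare event every interval $(t,t+d_k]\subset[0,n]$ contains at least $q_k-s/4$ admissions.

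If an order that arrived at time $t\le n-1$ were still present at $t+d_k$, all these later orders would be present too. But before $\tau$ we have $Q_{k,0}\ge s/2$, so at most $q_k-s/2$ type $k$ orders are present. By Lemma~\ref{lem:confine}, no order arriving by time $n-1$ is late, outside a rare event $E$. The discounted count of all orders has second moment at most $Cn^2$. Hence
\[
P^n\le C\,\PP(E)^{1/2}+Ce^{-rn}\le e^{-c\Theta}.
\]

\emph{Cost.} Clearly $J^n\le C\sqrt n<\infty$. Let $\mathcal G$ be the set on which $\Omega_n$ holds and $t<\min(\tau,n)$. Its complement has $\mm$-measure at most $C/n$. Under this policy the integrand in Lemma~\ref{lem:identity} is $O(\sqrt n)$, so the complement contributes $O(n^{-1/2})$. On $\mathcal G$ we have $MZ\in\cW$ and $|X-MZ|\le C_1\delta_n$.

First apply Lemma~\ref{lem:identity} to a fixed smooth function of compact support that equals $y_0\cdot x$ near $\cW$, where $y_0\in\inte\cY$. All $S_i(y_0)$ are positive, so
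\[
\E\int_0^\infty e^{-rt}|u|\,dt\le C(1+J^n).
\]
Next apply it to the function $f$ of Lemma~\ref{lem:test}, with $\cW'=\cW$ and $C'=C_3$. On $\mathcal G$ we have $|(\cH f-rf)(X)|\le C\delta_n$ and $|\nabla f(X)-y(t)|\le C\delta$. The pricing rule then gives $\Delta^n\le C(\delta^2+n^{-1/2})$. No buffer is empty on $\mathcal G$, so $u_i>0$ only if control $i$ is open. In that case $S_i(\nabla f(X))\le C\delta$. Altogether, $J^n\le V(w)+C\delta(1+J^n)$. For small $c_0$ this gives $J^n\le V(w)+C\delta$.
\end{proof}

\section{The Cost of a Small Tolerance}\label{app:sharp}

We show that a very reliable policy must stay away from one facet of $\cW$, and that staying away has a first-order cost.

List the buffers route by route, each route in its natural order. Let $i$ be the server whose first appearance in this list comes last. Put
\[
\bar w=\max_{x\in\cW}x_i=\sum_{(k,l)\in\cC_i}m_{k,l}\beta_k,\qquad \mathcal F=\{x\in\cW:x_i=\bar w\}.
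\]
The face $\mathcal F$ is a facet. To see this, start from the state with $z_{k,1}=\beta_k$ for every $k$, whose workload lies in $\mathcal F$. If another server first appears at $(k,l)$, advance all type $k$ orders just past that buffer. This lowers that server's workload and leaves unchanged the workload of every server that first appears later, including $i$. The resulting $p-1$ displacements within $\mathcal F$ form a triangular system, so they are linearly independent.

Let $\cW_h=\{x\in\cW:x_i\le\bar w-h\}$, and let $V_h$ be its value function.

\begin{lemma}\label{lem:shrink}
For all small $h>0$, we have $V_h(w)\ge V(w)+ch$.
\end{lemma}

\begin{proof}
Choose $x^\circ$ in the relative interior of $\mathcal F$. For $x\in\R^p$, let $\hat x$ be the point on the line through $w$ and $x^\circ$ with $\hat x_i=x_i$. Set
\[
\omega(x)=\varrho\,(x_i-w_i+\varrho)-|x-\hat x|^2,\qquad \mathcal D=\{x:\ \omega(x)\ge0,\ x_i\le\bar w\}.
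\]
The compact set $\mathcal D$ lies within $O(\sqrt\varrho)$ of the segment $[w,x^\circ]$. Fix $\varrho>0$ so small that $\mathcal D$ lies in $\cW$ and meets no facet other than $\mathcal F$. We have $\omega(w)>0$, and the derivative of $\omega$ in direction $x^\circ-w$ is a positive constant. So for a large fixed integer $N$, the $C^2$ function $\psi=(\omega^+)^N$ satisfies
\[
\cA\psi-r\psi=(\omega^+)^{N-2}\Big[\tfrac12N(N-1)\nabla\omega'\Gamma\nabla\omega+N\omega\,\cA\omega-r\omega^2\Big]\ge0\quad\text{in }\inte\cW .
\]

For each control $i'$, the function $v=S_{i'}(\nabla V)$ is positive in $\inte\cW$. Differentiating $\cH V=rV$ gives $\cA v-rv=-r\ta_{i'}\le0$. At each point of $\mathcal F$ near $\mathcal D$, we can place a tangent ball of fixed radius inside $\cW$, and $v$ is uniformly positive on the concentric balls of half that radius. The barrier in Hopf's lemma (Gilbarg and Trudinger 2001, Lemma 3.4), together with compactness away from $\mathcal F$, gives
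\[
S_{i'}(\nabla V(x))\ge c\,(\bar w-x_i),\qquad x\in\mathcal D .
\]

Let $F=V+\theta\psi$, where $\theta$ is a small constant multiple of $h$. On $\mathcal D\cap\cW_h$ all reduced costs of $V$ are at least $ch$, and $\psi$ vanishes on the rest of $\cW_h$. Hence $\nabla F\in\cY$ on $\cW_h$. Moreover,
\[
\cH F-rF=\theta(\cA\psi-r\psi)-\tfrac14\theta^2\nabla\psi'A\nabla\psi\ge-C\theta^2 .
\]
Identity \eqref{eq:ito} for the polytope $\cW_h$ now gives $V_h(w)\ge V(w)+\theta\psi(w)-C\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}(iii)]
Again let $C_0\delta_n\le\delta\le c_0$ and $\Theta=\delta^2\sqrt n$. We may assume $J^n\le V(w)+1$. For $2\bar d<t\le n$, let $E_t$ be the event that \eqref{eq:arr} and \eqref{eq:cap} hold for all $k$ and that $(MZ(t))_i\ge\bar w-\delta$. This event belongs to the manager's history at time $t$. We claim that
\begin{equation}\label{eq:risk}
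\PP(\text{some order that arrived by time $t$ is late})\ge e^{-C_4\Theta}\,\PP(E_t),
\end{equation}
for a constant $C_4$ independent of $C_0\ge1$.

For $j=(k,l)\in\cC_i$, let $Q^\uparrow_j=\sum_{l'=1}^lQ_{k,l'}(t)$ be the number of orders present that have yet to complete buffer $j$. On $E_t$, each $Q_j^\uparrow$ is at most $q_k+3C_2\delta_n\sqrt n$, whereas $\sum_{j\in\cC_i}m_j(q_k-Q^\uparrow_j)\le\delta\sqrt n$. So $Q^\uparrow_j\ge q_k-C\delta\sqrt n$ for every $j\in\cC_i$.

Let $d=\min_kd_k$. By \eqref{eq:arr}, at most $n\lambda_k^*(d_k-d)+C_2\delta_n\sqrt n$ of these orders are due after time $t+d$. Therefore the first $\nu_j+1$ of them are due by $t+d$, where
\[
\nu_j=\lfloor n\lambda_k^*d-C\delta\sqrt n\rfloor\asymp\sqrt n .
\]
Discard the first order, which may be partly served. Given the history at time $t$, the requirements of the other $\nu_j$ orders at buffer $j$ are independent copies of $\xi_j(1)$, and they are independent across $j$. Suppose their sum exceeds $\mu_j^nx_j^*d$ for every $j\in\cC_i$. Then server $i$ needs more than $\sum_{j\in\cC_i}x_j^*d=d$ units of time to process them, so some order is late.

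The threshold $\mu_j^nx_j^*d$ is at most $\nu_j+C\delta\sqrt n$. A sum of $\nu$ i.i.d.\ variables of positive finite variance exceeds its mean by $x\in[\sqrt\nu,c\nu]$ with probability at least $e^{-Cx^2/\nu}$. To see this, split the sum into $\lceil x^2/\nu\rceil$ nearly equal blocks. By the central limit theorem, each centered block exceeds twice the square root of its length with probability bounded below. Taking $x=C\delta\sqrt n$ proves \eqref{eq:risk}.

The left side of \eqref{eq:risk} is at most $Cne^{rt}P^n$. If $P^n\le e^{-(C_4+3)\Theta}$, then, as $\Theta\ge\log n$,
\[
\int_{2\bar d}^ne^{-rt}\,\PP(E_t)\,dt\le Cn^2e^{C_4\Theta}P^n\le C/n .
\]
Combine this with Lemma~\ref{lem:snapshot}. Outside a set of $\mm$-measure $C\delta_n$, we have $\dist(X,\cW)\le C_3\delta_n$ and $X_i\le\bar w-\delta+C_1\delta_n$. For large $C_0$, the point of $\cW$ nearest to $X$ then lies in $\cW_{\delta/2}$.

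Now apply Lemma~\ref{lem:identity} with the function of Lemma~\ref{lem:test} for $\cW'=\cW_{\delta/2}$ and $C'=C_3$, as in the proof of part (i). Together with Lemma~\ref{lem:shrink}, this gives
\[
J^n\ge V_{\delta/2}(w)-C\delta_n\ge V(w)+c\delta-C\delta_n .
\]
These constants do not depend on $C_0$, so taking $C_0$ large completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

Let $c_*$ and $C_*$ be the constants of Theorem~\ref{thm:policy}. For part i), apply Theorem~\ref{thm:policy}(ii) with $\delta^2=\log(1/\varepsilon)/(c_*\sqrt n)$, and Theorem~\ref{thm:policy}(iii) with $\delta^2=\log(1/\varepsilon)/(C_*\sqrt n)$. If $a$ is large, both values of $\delta$ lie in $[C_*\delta_n,c_*]$.

Theorem~\ref{thm:policy}(i) gives the lower bounds on $V^n(\varepsilon)$ in parts ii) and iii). The upper bound in part ii) follows from part i), because $V^n(\varepsilon)\le V^n(n^{-a})$.

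For the remaining bound in part iii), note that $V(w)>0$, since $V\ge0$ and $\nabla V(w)\in\inte\cY$ is nonzero. With probability $\varepsilon/4$, use $\zeta=0$ and never outsource. This costs nothing and has late fraction at most $2$. Otherwise use the proposed policy, with $\delta$ a constant multiple of $\delta_n$ for which the late fraction is at most $1/n$. The mixture has $P^n\le\varepsilon/2+1/n\le\varepsilon$. Its cost is at most $(1-\varepsilon/4)(V(w)+C\delta_n)$, which is at most $V(w)-\varepsilon V(w)/8$ when $\varepsilon\ge a\delta_n$ and $a$ is large.

The final assertion follows from parts i)--iii) and the monotonicity of $V^n(\varepsilon)$ in $\varepsilon$. \qed

\end{document}
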